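# MIND CHANGES, ANOMALIES AND TEAMS FOR ONE-BLOCK QUERIES IN RECURSIVE LANGUAGES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An inductive inference machine reads a recursive function and tries to converge to a program for it. Two measures of its quality are the number $c$ of mind changes and the number $a$ of anomalies in the final program. Case/Smith [4] proved that neither can be traded for the other: $EX^a_c\subseteq EX^{a'}_{c'}$ iff $a\le a'$ and $c\le c'$. Gasarch/Smith [10] allowed the machine to ask first order questions about the function.

Kinber/Zeugmann [12] studied both measures for such machines, mainly for questions with one block of quantifiers. They showed that on some classes these questions save unboundedly many mind changes, that one mind change is better than none, and that with plus and less one block cannot always remove an anomaly. They also showed that a team of $c+1$ machines can replace a machine with $c$ mind changes while using one block fewer. They asked for which languages the mind change hierarchy continues, and for which languages no team of $c$ machines suffices.

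We determine how far these results extend. For every recursive language $L$ and all parameters we decide the inclusions
$$EX^a_c\subseteq Q_1EX^{a'}_{c'}[L]\qquad\text{and}\qquad Q_1EX^a_c[L]\subseteq Q_1EX^{a'}_{c'}[L],$$
where $Q_1$ means one block of quantifiers (Theorem 1).

For mind changes the answer does not depend on $L$. There is a class of predicates, passively learnable with $c+1$ mind changes, that one block cannot learn with $c$ mind changes in any recursive language. This includes plus and times, where one block learns all recursive functions in the limit [10].

For anomalies there are exactly three kinds of recursive languages, distinguished by the existential theory $E_L$ of $L$. Let $a'<a$ and $c$ be finite.

- If $E_L$ is not high, one block cannot in general reduce $a$ anomalies to $a'$.
- If $E_L$ is high but Turing incomplete, it can, but not with a constant number of mind changes.
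- If $E_L$ is complete, the worst case cost on $EX^a_c$ is exactly $(c+1)(1+\lfloor a/(a'+1)\rfloor)-1$ mind changes.

All three kinds occur. We also solve the team problem for the step from two blocks to one, again for all recursive languages. If $E_L$ is high, one machine suffices, and otherwise $c$ machines do not (Theorem 12).

The closest earlier work is Gasarch/Kinber/Pleszkoch/Smith/Zeugmann [7], which establishes hierarchies for query learners with teams and anomalies in decidable languages. Lower bounds for unrestricted questions in particular decidable languages are given in [6, 9], and Stephan [17] combines such languages with oracles. Gasarch/Velauthapillai [11] study queries with bounded mind changes for machines that output total programs. Of [7] and [11] only the abstracts were available to us. We claim no priority for special cases they may contain, such as the strictness of the mind change hierarchy by itself. The contribution here is the classification for all recursive languages, with matching bounds.

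Several ingredients are known from passive inference. An oracle cannot replace a mind change (Gasarch/Pleszkoch [8]), although an oracle, unlike a teacher, knows nothing about the function. The role of high oracles goes back to Adleman/Blum [1] (cf. also [13]). The factor $1+\lfloor a/(a'+1)\rfloor$ and the method of leaving holes in a self-describing program come from [4, 5, 15]. We combine that method with parity checks on longer and longer blocks. A passive learner sees every violated check, whereas a one-block question cannot detect violations in long blocks.

## 2. Basic Definitions and Notations

Let $\mathbb N=\{0,1,2,\dots\}$, and let $*$ be larger than every number. By $\mathbb R$ we denote the class of recursive functions, by $\varphi$ an acceptable numbering, by $W_i$ the domain of $\varphi_i$, and by $K$ the halting set. We write $f=_a g$ if $f$ and $g$ differ at no more than $a$ arguments (finitely many, if $a=*$). Divergence counts as a difference. A *predicate* is a total zero-one valued function, and a *string* is a function on a finite initial segment of $\mathbb N$. Proper inclusion is written $\subset$, and incomparability $\#$.

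An r.e. set $E$ is *complete* if $K\le_T E$, and *high* if $\emptyset''\le_T E'$. We use the following standard facts (cf. [16]). The recursion theorem holds with parameters and provides arbitrarily large fixed points. The sets $\{w\mid W_w\text{ is finite}\}$ and $\{i\mid\varphi_i\in\mathbb R\}$ have degree $\emptyset''$. A set is recursive in $E'$ iff it is the limit of an $E$-recursive approximation. Finally, by Martin's theorem, if $E$ is not high and $g$ is a total $E$-recursive function, then some increasing recursive $h$ satisfies $h(n)\ge g(n)$ infinitely often.

**Definition 1** Let $a,c\in\mathbb N\cup\{*\}$. A machine *$EX^a_c$-identifies* $f$ if it outputs at least one program, changes its program at most $c$ times (finitely often, if $c=*$), and its last program $i$ satisfies $\varphi_i=_a f$. The collection of classes so identified by a machine reading $f(0),f(1),\dots$ is $EX^a_c$. We omit $a=0$ and $c=*$.

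The base language $\mathfrak L$ has the connectives, quantifiers, equality, numerals, and a symbol $\mathfrak F$ for the function to be learned. Occurrences of $\mathfrak F$ may be nested.

**Definition 2** A *recursive language* $L$ extends $\mathfrak L$ by a finite or uniformly recursive family of recursive relations and total recursive functions on $\mathbb N$. Its *existential theory* $E_L$ is the r.e. set of true existential sentences of $L$ that do not contain $\mathfrak F$.

For $\mathfrak L$ and $[+,<]$ the set $E_L$ is recursive. For $[+,\times]$ it is complete, since every r.e. set is Diophantine [14]. From now on, $L$ is a recursive language.

**Definition 3** A *query inference machine* (QIM) is a total algorithm that maps the string of answers received so far to a new question and, possibly, a program. The questions are prenex sentences of $L$ and are answered truthfully. By $Q_dEX^a_c[L]$ we denote the collection of classes $EX^a_c$-identified by a QIM whose questions have at most $d$ blocks of like quantifiers. An upper index, as in $Q^k_d$, bounds the number of quantifiers. A *team* identifies a class if each function in it is identified by some member. For teams of $m$ QIMs we write $Q_dEX^a[L]_{team}(m)$.

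A one-block QIM can find the values of $f$ and can use $E_L$ as an oracle. It remains total by asking dummy questions during long computations. By negating questions, we may assume that it asks only universal ones. If it is allowed $c\in\mathbb N$ mind changes, we suppress all further ones, so that the bound holds on every sequence of answers.

One family of classes, independent of $L$, will witness all non-inclusions in Theorem 1. Divide the odd numbers into the intervals
$$I_n=\{x\mid x\text{ is odd and }2n^2\le x<2(n+1)^2\},\qquad |I_n|=2n+1 .$$
A predicate $f$ *marks* $n$ if $\sum_{x\in I_n}f(x)$ is odd.

**Definition 4** For $a,c\in\mathbb N$, let $U^a_c$ be the class of recursive predicates $f$ that mark at least one and at most $c+1$ numbers, and satisfy $\varphi_n=_a f$ for the largest marked $n$.

Outputting each marked number when it is seen shows that $U^a_c\in EX^a_c$.

## 3. Results

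For $a,a'\in\mathbb N$ put $r(a,a')=1+\lfloor a/(a'+1)\rfloor$, and put $r(a,*)=1$.

**Theorem 1** Let $L$ be a recursive language, and let $a,a',c,c'\in\mathbb N\cup\{*\}$. The following are equivalent:

(1) $EX^a_c\subseteq Q_1EX^{a'}_{c'}[L]$.

(2) $Q_1EX^a_c[L]\subseteq Q_1EX^{a'}_{c'}[L]$.

(3) At least one of the following holds:

- (i) $a\le a'$ and $c\le c'$;
- (ii) $c'=*$ and $E_L$ is high;
- (iii) all four parameters are finite, $E_L$ is complete, and $c'+1\ge(c+1)\,r(a,a')$.

The proof is completed after Theorem 9. We begin with what a single question can see.

Let $\theta$ be a universal sentence with $k$ occurrences of $\mathfrak F$. A *counterexample* to $\theta$ is a function $\pi$ with at most $k$ points such that, for some values of the variables, the matrix of $\theta$ can be evaluated with $\pi$ in place of $\mathfrak F$ and comes out false. A total function falsifies $\theta$ iff it extends a counterexample. Since $L$ is recursive, the counterexamples can be enumerated uniformly in $\theta$.

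**Lemma 2** Given a universal sentence $\theta$, a string $\tau$, and a nonempty finite or cofinite set $Y$ containing the range of $\tau$, one can decide with oracle $E_L$ whether $\theta$ holds for all total $f\supseteq\tau$ with values in $Y$.

*Proof.* Let $\theta=\forall\bar x\,\chi$. Replace the occurrences $\mathfrak F(t_1),\dots,\mathfrak F(t_k)$, innermost first, by new variables $y_1,\dots,y_k$. This turns $t_i$ into a term $s_i$ and $\chi$ into a formula $\chi'$, both without $\mathfrak F$. Some $f$ of the stated kind falsifies $\theta$ iff
$$\exists\bar x\,\exists\bar y\,\Big[\neg\chi'\wedge\bigwedge_{i,j}(s_i=s_j\to y_i=y_j)\wedge\bigwedge_{i}\bigwedge_{u<|\tau|}(s_i=u\to y_i=\tau(u))\wedge\bigwedge_i y_i\in Y\Big].$$
The condition $y_i\in Y$ can be written with equality and numerals. q.e.d.

Let $M$ be a one-block QIM and $\beta$ a finite string of answers. Take any string $\pi$ containing a counterexample to each question that $\beta$ answers by "no". Form the conjunction of the equations $\mathfrak F(x)=\pi(x)$, $x<|\pi|$, and of all questions that $\beta$ answers by "yes". We call the resulting universal sentence, labelled with $\beta$, a *test for* $\beta$.

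The tests form an r.e. set. Moreover, $\beta$ is a true answer string for $f$ iff $f$ satisfies some test for $\beta$. If $M$ has output a program on $\beta$ or on one of its prefixes, the latest such program is the *program of the test*. Up to Theorem 8 we use only tests that have a program.

A *segment* is a zero-one string whose length has the form $2m^2$. Thus it consists of whole intervals $I_n$ and the even positions between them. An extension of a segment is *quiet* if it is a segment and marks no additional number. In particular, a quiet extension may take arbitrary bits at new even positions.

**Lemma 3** Let $\theta$ be a universal sentence with at most $m$ occurrences of $\mathfrak F$, and let $\tau$ be a segment of length $2m^2$. If some predicate extending $\tau$ falsifies $\theta$, then some quiet extension of $\tau$ contains a counterexample to $\theta$.

*Proof.* Let $\pi$ be a counterexample contained in that predicate. Extend $\tau\cup\pi$ by zeros to a segment. Each new interval has at least $2m+1$ points, and hence a point outside the domain of $\pi$. Use this point to make the sum over the interval even. q.e.d.

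Next we describe the procedure behind all lower bounds in Theorem 1. Its data are:

- a segment $\sigma$ and numbers $r,p\ge1$;
- programs for a finite set $G\subseteq\mathbb R$;
- an r.e. set of tests.

List the tests and their programs as a recursive sequence $(\theta_j,i_j)_{j\in\mathbb N}$, interleaved with the dummy pairs $(0=1,\ i)$ for all $i\in\mathbb N$.

The procedure maintains a segment $\tau$, a pointer, and a stack of indices with places $1,\dots,r$. Initially $\tau=\sigma$, the pointer is $0$, and the stack is empty. Some even positions of $\tau$ are *holes*, each owned by an entry of the stack. A hole is *open* until it is closed. When an entry is removed, all its holes are closed with their present values. Only the value at an open hole can change.

The procedure computes a partial function $\psi$. It sets $\psi(x)=\tau(x)$ as soon as $x$ lies in the domain of $\tau$ and is not an open hole.

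*Stage $s$.*

1. While the stack has fewer than $r$ entries, push the least $j$, not below the pointer, such that $i_j$ differs from the programs of all entries on the stack. Set the pointer to $j+1$. If $j$ goes to a place below $r$, extend $\tau$ quietly and give $j$ exactly $p$ new even positions as open holes.
2. Extend $\tau$ properly and quietly so that it differs from each $g\in G$ at a new even position, and is long enough for Lemma 3 to apply to all $r$ sentences on the stack.
3. Search for a quiet extension of $\tau$ containing a counterexample to one of these sentences. Suppose one is found for the entry $j$. Replace $\tau$ by this extension, remove $j$ and all entries above it, and set the pointer to $j+1$.
4. Check whether some entry $j$ has an open hole $x$ such that $\varphi_{i_j}(x)$ halts within $s$ steps. If so, take the lowest such entry and one such $x$. Set $\tau(x)$ to a bit different from $\varphi_{i_j}(x)$ and close $x$. Remove all entries above $j$, and set the pointer to $j+1$.

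**Lemma 4**

(1) A search in step 3 never ends iff all $r$ sentences on the stack hold for every predicate extending the current $\tau$. With oracle $E_L$ this can be decided when the search begins.

(2) If all searches end, then $\tau$ converges to a recursive predicate $f\supseteq\sigma$ that marks the same numbers as $\sigma$. Furthermore:

- (a) $\psi=_{(r-1)p}f$;
- (b) $f$ differs infinitely often from every $g\in G$;
- (c) if $f$ satisfies $\theta_j$, then $r>1$ and $\varphi_{i_j}$ differs from $f$ in at least $p$ places.

*Proof.* Part (1) follows from Lemmas 3 and 2.

Assume that all searches end. The length of $\tau$ tends to infinity and each value changes at most once, so the limit $f$ exists. Extensions are quiet and holes are even, so no new number is marked. Step 2 ensures (b).

Let $\ell\ge0$ be maximal such that the places $1,\dots,\ell$ eventually receive entries $j_1<\dots<j_\ell$ that are never removed. Place $r$ is vacated in every stage, so $\ell\le r-1$. All holes not owned by these final entries are eventually closed. This proves (a), and shows that $f$ is recursive.

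Each of the $p$ holes of $j_k$ is an error of $\varphi_{i_{j_k}}$. Indeed, if the hole is closed, then step 4 made it an error. If it stays open, the program diverges there. Otherwise step 4 would close a hole of a final entry at every sufficiently late stage, which is impossible.

For (c) it remains to show that every $j$ with $f\models\theta_j$ has its program among $i_{j_1},\dots,i_{j_\ell}$. Put $j_0=-1$ and fix $k$ with $1\le k\le\ell+1$. Consider the last moment at which $j_{k-1}$ is pushed or is treated in step 4. For $k=1$, consider the start of the procedure. At this moment place $k$ is empty and the pointer is $j_{k-1}+1$.

Afterwards no hole owned by a place below $k$ changes its value. Moreover, place $k$ is vacated only when step 3 finds a counterexample to the sentence in place $k$ itself. All holes in places $k,\dots,r$ are then closed, so this counterexample is contained in $f$.

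The successive occupants of place $k$ therefore run, in increasing order, through all $j>j_{k-1}$ with $i_j\notin\{i_{j_1},\dots,i_{j_{k-1}}\}$. They stop at $j_k$ if $k\le\ell$, and do not stop if $k=\ell+1$. Every occupant that is removed has a sentence false for $f$. Taking all $k$ together proves (c). q.e.d.

Our first application counts the programs that a QIM must output.

**Theorem 5** Let $a,c,c'\in\mathbb N$ and $a'\in\mathbb N\cup\{*\}$. If $U^a_c\in Q_1EX^{a'}_{c'}[L]$ for some recursive language $L$, then
$$c'+1\ge(c+1)\,r(a,a').$$

*Proof.* Let $M$ be a witnessing QIM and $r=r(a,a')$. Let $p=a'+1$ if $a'$ is finite, and $p=1$ otherwise. Then $(r-1)p\le a$.

For $k=0,\dots,c+1$ we find a segment $\sigma_k$ marking exactly $k$ numbers, and a set $D_k$ of $kr$ programs, such that $M$ outputs every member of $D_k$ on every predicate extending $\sigma_k$. Since $M$ never outputs more than $c'+1$ different programs, the case $k=c+1$ proves the theorem.

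Let $\sigma_0$ and $D_0$ be empty, and suppose that $\sigma_k,D_k$ are given with $k\le c$. For each $i\in D_k$ such that $\varphi_i$ has cofinite domain, put a total recursive extension of $\varphi_i$ into $G$. This is a finite amount of information, which need not be found effectively.

For every $n$ with $2n^2\ge|\sigma_k|$, extend $\sigma_k$ to length $2(n+1)^2$ by zeros, except for a single $1$ in $I_n$. Run the procedure on this segment with $r,p,G$ and the tests whose programs are outside $D_k$. Call the resulting function $\psi_n$; for smaller $n$ let $\psi_n$ be empty. By the recursion theorem, fix $n$ with $2n^2\ge|\sigma_k|$ and $\varphi_n=\psi_n$.

Suppose that all searches end. The predicate $f$ of Lemma 4 marks $k+1$ numbers, of which $n$ is the largest, and $\varphi_n=_a f$. Hence $f\in U^a_c$.

Every program in $D_k$ makes infinitely many errors on $f$, either by (b) or because it diverges infinitely often. Any other program that $M$ outputs on $f$ is the program of a test satisfied by $f$. By (c), there is no such program if $a'=*$, and each makes at least $a'+1$ errors if $a'$ is finite. Thus $M$ fails on $f$, a contradiction.

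So some search never ends. Let $\sigma_{k+1}$ be the current $\tau$, and add the $r$ distinct programs on the stack to $D_k$. By Lemma 4(1), none of the entries is a dummy, and $M$ outputs all these programs on every predicate extending $\sigma_{k+1}$. q.e.d.

Taking $a=0$ shows that the hierarchy begun in Corollary 5 of [12] continues in every recursive language, and that passive learners already witness each step.

**Corollary 6** For every recursive language $L$, all $c\in\mathbb N$, $k\ge1$ and $a\in\mathbb N\cup\{*\}$,
$$EX_{c+1}\setminus Q_1EX^*_c[L]\neq\emptyset\qquad\text{and}\qquad Q^k_1EX^a_c[L]\subset Q^k_1EX^a_{c+1}[L].$$

In particular, the inclusion $EX_c\subset Q^1_1EX_c[L]$ of [12, Corollary 3] cannot be improved by even one mind change. Together with [12, Theorem 2] we also get $\bigcup_{c\in\mathbb N}EX^a_c\ \#\ Q_1EX^a_0[L]$.

We now ask what a language must be able to compute in order to remove one anomaly. The idea is to let the enumeration of an arbitrary r.e. set interrupt the procedure.

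**Lemma 7** Let $a\in\mathbb N$, $c\in\mathbb N\cup\{*\}$, and $U^{a+1}_0\in Q_1EX^a_c[L]$. Then there are sets $X_w\subseteq\{k\in\mathbb N\mid k\le|W_w|\}$, for $w\in\mathbb N$, such that:

(1) if $W_w$ is finite, then $|W_w|\in X_w$;

(2) one algorithm with oracle $E_L$ decides whether $k\in X_w$, given $w$ and any $k\le|W_w|$;

(3) $X_w$ is finite, and $|X_w|\le c$ if $c$ is finite.

*Proof.* Let $M$ be a witnessing QIM. For given $w$ and $n$ we define a partial function $\psi_{w,n}$ in rounds. Round $k$ starts with a segment $\sigma_k$ and a threshold $m_k$. The segment $\sigma_0$ has length $2(n+1)^2$ and a single $1$, located in $I_n$. We set $m_0=0$.

In round $k$, run the procedure on $\sigma_k$ with $r=2$, $p=a+1$, $G=\emptyset$, and the tests for answer strings of length at least $m_k$. The values it computes are those of $\psi_{w,n}$. In parallel, enumerate $W_w$ without repetition. If a $(k+1)$-st element appears, stop the round and close all holes. Let $\sigma_{k+1}$ be a proper quiet extension of the current $\tau$. Choose $m_{k+1}>m_k$ larger than the length of every answer string whose test has been on the stack.

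The recursion theorem gives a recursive function $n(w)$ with $\varphi_{n(w)}=\psi_{w,n(w)}$. Consider the construction for $n=n(w)$. Say that a round *succeeds* if it begins a search that would never end if left uninterrupted. Let $X_w$ be the set of rounds that are started and succeed.

(1) If $|W_w|=k$, round $k$ is never stopped. Suppose it does not succeed. Then Lemma 4(2) gives a predicate $f$ that marks only $n$ and satisfies $\varphi_n=_{a+1}f$. So $f\in U_0^{a+1}$. The final program of $M$ on $f$ belongs to tests, satisfied by $f$, for arbitrarily long answer strings. By (c) it makes at least $a+1$ errors, a contradiction.

(2) Simulate round $k$, and apply Lemma 4(1) whenever a search begins. By (1), the round either succeeds or is stopped, so we obtain an answer.

(3) Suppose round $k$ succeeds. Its segment $\tau$ then remains unchanged, and all later segments extend it. For every predicate extending $\tau$, there are two true answer strings of length at least $m_k$ with different latest programs. If there is a next round, both are shorter than $m_{k+1}$. Hence different successful rounds produce different mind changes.

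If $W_w$ is infinite, then $\varphi_n$ is a total predicate in $U^{a+1}_0$, and all these mind changes occur on $\varphi_n$. If $W_w$ is finite, then $X_w$ is finite, and they all occur on any predicate extending the last $\tau$. Both cases give (3). q.e.d.

**Theorem 8** Let $L$ be a recursive language and $a\in\mathbb N$.

(1) If $U^{a+1}_0\in Q_1EX^a[L]$, then $E_L$ is high.

(2) If $U^{a+1}_0\in Q_1EX^a_c[L]$ for some $c\in\mathbb N$, then $E_L$ is complete.

*Proof.* (1) Let $k_t$ be the number of elements enumerated into $W_w$ within $t$ steps. With oracle $E_L$ we can decide whether $k_t\in X_w$. By Lemma 7, the answer is eventually "yes" if $W_w$ is finite, and eventually "no" otherwise. Hence $\emptyset''\le_T E_L'$.

(2) Given $z_1,\dots,z_{c+1}$, compute $w$ with $W_w=\{j\mid z_j\in K\}$. For each $k\in X_w$, list the characteristic vector of the first $k$ elements enumerated into $W_w$. By Lemma 7, the following holds for $N=c+1$:

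$(P_N)$ Given $z_1,\dots,z_N$, an algorithm with oracle $E_L$ lists at most $N$ different vectors, among them $(K(z_1),\dots,K(z_N))$.

We finish with the argument of the Nonspeedup Theorem [2]. Let $N\ge1$ be least with $(P_N)$. Suppose there is a $z$ such that, for every tuple beginning with $z$, fewer than $N$ listed vectors begin with $K(z)$. Then $N>1$, and keeping only these vectors, without their first bit, gives $(P_{N-1})$. This contradicts minimality.

Thus for every $z$ we can search for and find a tuple beginning with $z$ for which $N$ vectors with the same first bit are listed. The true vector is among them, so this bit is $K(z)$. q.e.d.

The matching upper bounds need only the values of $f$ and questions without $\mathfrak F$. The first is the argument of Adleman/Blum [1].

**Theorem 9** Let $L$ be a recursive language.

(1) If $E_L$ is high, then $\mathbb R\in Q_1EX[L]$.

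(2) If $E_L$ is complete and $a,a',c\in\mathbb N$, then $Q_1EX^a_c[L]\subseteq Q_1EX^{a'}_{(c+1)r(a,a')-1}[L]$.

*Proof.* (1) Use an $E_L$-recursive approximation to the set of total programs. At time $t$, consider the programs $i\le t$ that are currently believed total and do not contradict $f(0),\dots,f(t)$ within $t$ steps. Output the least one, if there is any. This converges to the least program for $f$.

(2) Put $r=r(a,a')$ and simulate the given machine. At time $t$, let $i$ be its latest program. Using $K\le_T E_L$, determine the errors of $\varphi_i$ below $t$, and let $e$ be their number. Put
$$q=\min\{r-1,\ \lfloor e/(a'+1)\rfloor\}.$$
Output a canonical program for $\varphi_i$ with its first $q(a'+1)$ errors corrected.

While $i$ stays fixed, $q$ is nondecreasing and takes at most $r$ values. So there are at most $(c+1)r-1$ mind changes. The final $i$ has at most $a$ errors, and therefore at most $a'$ remain uncorrected. q.e.d.

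*Proof of Theorem 1.* Theorem 9 shows that (3) implies (2). Since $EX^a_c\subseteq Q_1EX^a_c[L]$, (2) implies (1).

Assume (1). Corollary 6 gives $c\le c'$. If $a\le a'$, we have (i). Otherwise $a'$ is finite and $U_0^{a'+1}\in Q_1EX^{a'}_{c'}[L]$. If $c'=*$, Theorem 8(1) gives (ii).

If $c'$ is finite, then so is $c$, and $E_L$ is complete by Theorem 8(2). Theorem 5 gives $c'+1\ge(c+1)r(a'',a')$ for every finite $a''\le a$. This forces $a$ to be finite and yields (iii). q.e.d.

There are nonrecursive r.e. sets that are not high, and high r.e. sets that are incomplete (cf. [16]). So the next theorem shows that all three kinds of languages occur, even among the undecidable ones.

**Theorem 10** For every nonrecursive r.e. set $A$, there is a recursive binary relation $R$ such that $E_{[R]}\equiv_T A$.

*Proof.* Enumerate $A$ without repetition as $a_0,a_1,\dots$, and put $R=\{(2a_s,2s+1)\mid s\in\mathbb N\}$. Then $n\in A$ iff $\exists y\,R(2n,y)$.

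Conversely, $(\mathbb N,R)$ consists of infinitely many disjoint edges and infinitely many isolated points. With oracle $A$ we can compute an isomorphism onto $(\mathbb N,\{(3s,3s+1)\mid s\in\mathbb N\})$. The latter structure is definable in Presburger arithmetic, so its theory with numerals is decidable. q.e.d.

Theorems 7 and 8 of [12] therefore extend precisely to the languages whose existential theory is not high. Undecidable questions alone do not suffice to correct an anomaly.

**Corollary 11** Let $a,c,c'\in\mathbb N$, and let $L$ be a recursive language.

(1) $EX^{a+1}\setminus Q_1EX^a[L]\ne\emptyset$ iff $E_L$ is not high.

(2) $EX^a_c\subseteq Q_1EX_{c'}[+,\times]$ iff $c'+1\ge(a+1)(c+1)$.

Finally we turn to teams. Theorem 14 of [12] gives $Q_2EX_c[L]\subseteq Q_1EX[L]_{team}(c+1)$. We show that the best possible team size is always $1$ or $c+1$. The proof adapts the locking sequences of Blum/Blum [3].

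**Theorem 12** Let $L$ be a recursive language and $c\ge1$ a number. If $E_L$ is high, then $Q_2EX_c[L]\subseteq Q_1EX[L]$. Otherwise
$$Q^2_2EX_c[\mathfrak L]\setminus Q_1EX^*[L]_{team}(c)\neq\emptyset .$$

*Proof.* The first assertion follows from Theorem 9(1). Assume that $E=E_L$ is not high.

Say that $f$ *covers* $v$ if it satisfies both
$$\exists x\,[\mathfrak F(x)=v]\qquad\text{and}\qquad\forall x\,\exists y\,[\mathfrak F(x)=v\to\mathfrak F(y)=x].$$
Let $V$ be the class of all $f\in\mathbb R$ that cover at least one and at most $c+1$ numbers, the largest of which is a program for $f$. Asking these questions for $v=0,1,2,\dots$ and outputting every covered number shows that $V\in Q_2^2EX_c[\mathfrak L]$.

Let $M_1,\dots,M_c$ be one-block QIMs. We construct a function in $V$ that none of them $EX^*$-identifies.

*Conditions.* For a finite set $A$, an *$A$-condition* is a pair $q=(\sigma,B)$, where $\sigma$ is a string and
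$$B\subseteq\operatorname{dom}\sigma,\qquad B\cap\operatorname{ran}\sigma=\emptyset,\qquad A\cap(B\cup\sigma(B))=\emptyset .$$
A condition extends another if both components do. Let $[q]$ be the nonempty set of total functions that extend $\sigma$ and take no value in $B$. Appending values outside $B$ to $\sigma$ gives another $A$-condition.

We say that $q$ *forces* an answer string $\beta$ of a machine if some test for $\beta$ holds throughout $[q]$. Forcing passes to extensions, and by Lemma 2 it is r.e. in $E$.

Every $A$-condition has $A$-condition extensions forcing arbitrarily long answer strings. Indeed, take the questions one at a time. If the next question holds throughout $[q]$, its answer is "yes". Otherwise extend $\sigma$ to an initial segment of a function in $[q]$ that contains a counterexample.

*Locking.* Let $\nu(\beta)=0$ if the machine has output no program along $\beta$. Otherwise let $\nu(\beta)$ be one more than its number of mind changes along $\beta$. A machine is *locked* at $(A,q)$ if $q$ forces an answer string $\beta$ such that no $A$-condition extending $q$ forces an answer string with larger $\nu$. It then stays locked at $(A',q')$ whenever $A'\supseteq A$ and $q'$ is an $A'$-condition extending $q$.

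Choose $A$ and an $A$-condition $q_0$ such that at least $|A|$ machines are locked at $(A,q_0)$, and $|A|$ is as large as possible. The empty set qualifies, and $|A|\le c$. Let $J$ be the set of locked machines.

Fix $e_0$, larger than all members of $A$, such that $q_0$ is an $A_e$-condition for all $e\ge e_0$, where $A_e=A\cup\{e\}$. By maximality, no machine outside $J$ is locked at $(A_e,q)$ for any $e\ge e_0$ and any $A_e$-condition $q$ extending $q_0$.

Given such $e$ and $q$ and a number $s$, we can therefore find with oracle $E$ an $A_e$-condition $\Phi^E(e,q,s)$ extending $q$ that forces:

- for every machine, an answer string of length at least $s$;
- for every machine outside $J$, an answer string with $\nu\ge s$.

For each machine in $J$, consider the latest program on its locking string $\beta$. If this program exists and has cofinite domain, put a total recursive extension of its function into a finite set $G$.

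*Routine extensions.* For an $A_e$-condition $q=(\sigma,B)$ and a number $s$, define $R_e(q,s)$ effectively in three steps.

1. Append as values all members of $A_e$, and all $x<|\sigma|$ with $\sigma(x)\in A_e$. None of these lies in $B$.
2. For every $g\in G$, append a value outside $B$ that differs from the value of $g$ at that argument.
3. If $s\notin A_e\cup B$, choose $x$ larger than $s$, than the current length, and than all members of $A_e$ and of the current range. Extend the string by the value $s$ up to and including the argument $x$, and put $x$ into $B$.

The result is an $A_e$-condition. If $s\notin A_e$, then no function in $[R_e(q,s)]$ covers $s$. Either $s$ is excluded from the range, or a preimage of $s$ is.

*Removing the oracle.* Let $E_t$ be the part of $E$ enumerated in $t$ steps. There is a total $E$-recursive function $\gamma$ with the following property. For every triple $(e,q,s)$ as above with code at most $n$, and every $t\ge\gamma(n)$, the computation $\Phi^{E_t}(e,q,s)$ halts within $t$ steps with the correct value. To find $\gamma(n)$, perform the finitely many true computations, and wait until the enumeration of $E$ is correct on all their oracle questions. Since $E$ is not high, there is an increasing recursive $h$ with $h(n)\ge\gamma(n)$ for infinitely many $n$.

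For $e\ge e_0$, start in state $(q_0,0)$, with a clock set to the code of $(e,q_0,0)$. At clock time $n$, in state $(q,s)$, run $\Phi^{E_{h(n)}}(e,q,s)$ for $h(n)$ steps. Suppose the result is an $A_e$-condition $q'$ extending $q$, and $(e,R_e(q',s),s+1)$ has code at most $n$. Then *move* to the state $(R_e(q',s),s+1)$. Otherwise keep the state. In either case advance the clock.

The code of the current triple never exceeds the clock. So whenever $h(n)\ge\gamma(n)$, the simulation from the current state is correct at time $n$ and at all later times. The next move therefore takes place and uses the correct value of $\Phi^E$. Hence there are infinitely many moves, and infinitely many of them are correct.

The union $f_e$ of the strings obtained is total recursive, uniformly in $e\ge e_0$. It belongs to $[q]$ for every condition $q$ reached. By the routine extensions, it covers exactly $A_e$ and differs infinitely often from every $g\in G$. Choose $e\ge e_0$ with $\varphi_e=f_e$ by the recursion theorem. Then $f_e\in V$.

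The correct moves show that every machine outside $J$ changes its mind infinitely often on $f_e$. They also show that, for a machine in $J$, arbitrarily long true answer strings are forced by $A$-conditions extending $q_0$. Such a machine either outputs no program or converges to the latest program on its locking string. That program makes infinitely many errors on $f_e$, by the choice of $G$ or because it diverges infinitely often. Thus the team fails on $f_e$. q.e.d.

## 4. CONCLUSIONS

For one block of quantifiers in a recursive language, the comparison of mind change and anomaly bounds is now complete. Questions never lower a mind change bound for all passively learnable classes at once. Their ability to remove anomalies depends only on whether the existential theory is high or complete. Highness also decides the team problem of [12] for the step from two blocks to one.

Neither restriction in Theorem 1 can be dropped. With two blocks in $[+,\times]$ a machine can ask whether $\forall x\,[\varphi_i(x)=\mathfrak F(x)]$, and so it learns $\mathbb R$ without mind changes. The same is possible with one quantifier if the nonrecursive relation $\varphi_i(x)=y$ belongs to the language. We have not settled the team problem for the step from $d+1$ to $d\ge2$ blocks when $E_L$ is not high.

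## SUMMARY

Throughout, $L$ is a recursive language and $a,a',c\in\mathbb N$.

Mind changes, for every $L$:

$$EX_{c+1}\not\subseteq Q_1EX^*_c[L],\qquad Q_1EX^a_0[L]\subset Q_1EX^a_1[L]\subset Q_1EX^a_2[L]\subset\dots$$

Anomalies and teams:

| $E_L$ | Least $c'$ with $EX^a_c\subseteq Q_1EX^{a'}_{c'}[L]$, for $a'<a$ | Least $m$ with $Q_2EX_c[L]\subseteq Q_1EX[L]_{team}(m)$, for $c\ge1$ |
|---|---|---|
| not high | none | $c+1$ |
| high, incomplete | $*$ | $1$ |
| complete | $(c+1)(1+\lfloor a/(a'+1)\rfloor)-1$ | $1$ |

## REFERENCES

[1] Adleman, L.M., and M. Blum, Inductive inference and unsolvability. *Journal of Symbolic Logic 56 (1991), 891–900.*

[2] Beigel, R., W.I. Gasarch, J. Gill, and J.C. Owings, Terse, superterse, and verbose sets. *Information and Computation 103 (1993), 68–85.*

[3] Blum, L., and M. Blum, Toward a mathematical theory of inductive inference. *Information and Control 28 (1975), 125–155.*

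[4] Case, J., and C.H. Smith, Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science 25 (1983), 193–220.*

[5] Daley, R., On the error correcting power of pluralism in BC-type inductive inference. *Theoretical Computer Science 24 (1983), 95–104.*

[6] Gasarch, W.I., and G.R. Hird, Automata techniques for query inference machines. *Annals of Pure and Applied Logic 117 (2002), 169–201.*

[7] Gasarch, W.I., E.B. Kinber, M.G. Pleszkoch, C.H. Smith, and T. Zeugmann, Learning via queries with teams and anomalies. *Fundamenta Informaticae 23 (1995), 67–89.*

[8] Gasarch, W.I., and M.G. Pleszkoch, Learning via queries to an oracle. *Proc. Second Workshop on Computational Learning Theory, 1989.*

[9] Gasarch, W.I., M.G. Pleszkoch, and R. Solovay, Learning via queries in $[+,<]$. *Journal of Symbolic Logic 57 (1992), 53–81.*

[10] Gasarch, W.I., and C.H. Smith, Learning via queries. *Journal of the ACM 39 (1992), 649–674.*

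[11] Gasarch, W.I., and M. Velauthapillai, Asking questions versus verifiability. *In Analogical and Inductive Inference, Lecture Notes in Computer Science 642, Springer, 1992.*

[12] Kinber, E.B., and T. Zeugmann, Refined query inference. *In Analogical and Inductive Inference, Lecture Notes in Artificial Intelligence 397, pp. 148–160, Springer, 1989.*

[13] Kummer, M., and F. Stephan, On the structure of degrees of inferability. *Journal of Computer and System Sciences 52 (1996), 214–238.*

[14] Matiyasevich, Yu.V., *Hilbert's Tenth Problem.* (MIT Press, Cambridge, MA 1993).

[15] Smith, C.H., The power of pluralism for automatic program synthesis. *Journal of the ACM 29 (1982), 1144–1165.*

[16] Soare, R.I., *Recursively Enumerable Sets and Degrees.* (Springer, Berlin 1987).

[17] Stephan, F., Learning via queries and oracles. *Annals of Pure and Applied Logic 94 (1998), 273–296.*
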